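\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,cite,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}{Definition}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tp}{\mathsf{T}}

\begin{document}
\title{Conditioning of Optimal Linear Distributed Broadcast with and without Helpers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether the minimum number of transmissions in distributed broadcast can be reached by a real scalar linear code that is well conditioned at every receiver. The answer depends on the presence of helpers, i.e., users who may transmit but need not decode. Without helpers, every storage hypergraph on $V$ users has a minimum-length scheme whose decoding matrices have condition number at most $2V$, whatever the number of data segments. Its encoders reuse earlier broadcasts, which they are assumed to know exactly. With helpers, we construct hypergraphs on which plain sums meet the min-cut bound over every field, yet every minimum-length real scheme with coding vectors of norm at most one amplifies errors by $2^{\Omega(V)}$. An amplification of $2^{O(V\log V)}$ is always attainable, with no reuse of broadcasts. We also determine the worst-case amplification for scalar linear multicast over acyclic networks with $E$ symbols and two-input relays. At $g$ symbols below capacity it is $2^{\Theta(E/(g+1))}$, up to factors polynomial in $E$ and the number of receivers.
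\end{abstract}

\section{Introduction}
Much of the data exchanged in modern networks, from sensor readings to model updates, is real-valued. When such data are coded linearly over the reals, full rank at a receiver does not ensure accurate recovery. The linear system that the receiver solves must also be well conditioned.

This paper examines that requirement for distributed broadcast, where users holding subsets of $W$ data segments take turns on a shared channel until all segments are known. Cao, Shao, Yang and Dobre \cite{CSYD} posed the problem over the reals and represented the storage by a hypergraph $\mathcal H$. They proved that $W-\Delta_{\mathcal H}$ broadcasts are necessary, where $\Delta_{\mathcal H}$ is the min-cut capacity, and met this bound on quasi-trees. Their algorithm uses real Vandermonde matrices, whose condition numbers grow exponentially with their order \cite{Pan}. We ask whether ill conditioning can be avoided on every hypergraph without giving up the minimum number of broadcasts.

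The problem is also known as cooperative data exchange \cite{CDE}. Over large fields, the minimum number of broadcasts can be found in polynomial time for any storage topology \cite{CW,MPE,LG}. A standard extension admits helpers, such as storage nodes, which transmit but need not decode \cite{CN,Helpers}. Like the linear multicast theorem \cite{LYC,KM}, these results concern rank and information, and do not address conditioning.

Real network codes were considered in \cite{Real,SM}, and well-conditioned replacements for Vandermonde matrices have been designed for coded computing \cite{FC,RT}. To our knowledge, the best conditioning available to a minimum-length broadcast scheme, or to a capacity-achieving multicast code, has not been determined for general topologies.

Our contributions, for scalar linear schemes with coding vectors of norm at most one, are as follows.
\begin{itemize}[leftmargin=0.45cm]
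\item With helpers, optimality can force errors to be amplified by $2^{\Omega(V)}$, even when binary XORs attain the min-cut bound. Reducing the amplification to a fixed polynomial can take $\Omega(W/\log^2W)$ extra broadcasts (Theorem~\ref{thm:lower}).
\item Without helpers, every hypergraph has an optimal scheme whose decoding matrices have condition number at most $2V$ (Theorem~\ref{thm:nohelper}). That scheme reuses exact earlier broadcasts. Without reuse, and with or without helpers, an amplification of $2^{O(V\log V)}$ is attainable (Theorem~\ref{thm:direct}). Neither bound depends on $W$.
\item For multicast with two-input relays, we obtain the worst-case tradeoff between rate and amplification, up to a constant in the exponent and polynomial factors (Theorem~\ref{thm:multicast}). In particular, the linear multicast theorem has no polynomially conditioned analogue for real scalar codes.
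\end{itemize}

The lower bound draws on the growth of random matrix products \cite{Fur}, treated through unitary representations as in \cite{Vir,Gol}, and on the expansion of shears \cite{GG}. The upper bounds adapt to matrices the method of maximizing a product and applying Bernstein's inequality, which was developed for plank problems \cite{OM,GKP}. Numerical constants are not optimized.

{\it Notations:} We write $[n]=\{1,\dots,n\}$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The vector $\bm x|_{\cA}$ agrees with $\bm x$ on $\cA$ and is zero elsewhere. The entrywise product of matrices is denoted by $\circ$.

\section{Problem Formulation}
We use the model of \cite{CSYD}, adding helpers and a measure of conditioning.

\textbf{Data segments}: There are $W$ segments in $\RR^L$. A scalar linear scheme treats their $L$ coordinates alike, so we represent the data by one vector $\bm x\in\RR^W$.

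\textbf{Users}: User $v\in[V]$ stores the segments indexed by $\cA_v\subseteq[W]$, and each segment is stored somewhere. Among the users, $N\ge1$ are \emph{receivers} and must recover $\bm x$. The rest are \emph{helpers}. The setting of \cite{CSYD} is $N=V$.

\textbf{Broadcasts}: In slot $t\in[T]$, one user $v_t$, who may be a receiver or a helper, sends a linear combination of its stored segments and the earlier broadcasts. The result is $\bm m_t^\tp\bm x$ for a coding vector $\bm m_t$, on which we impose the power constraint $\|\bm m_t\|\le1$. Let $\bm M$ have rows $\bm m_t^\tp$.

Each $\bm m_t$ is the sum of a \emph{local vector} $\bm c_t$ supported on $\cA_{v_t}$ and a combination of $\bm m_1,\dots,\bm m_{t-1}$. Hence
\begin{equation}\label{eq:ker}
\ker\bm M=\{\bm x:\bm c_t^\tp\bm x=0\text{ for all }t\}.
\end{equation}
The scheme is \emph{direct} if $\bm m_t=\bm c_t$ for all $t$.

Let $\cZ_u=\{\bm x:\bm x|_{\cA_u}=\bm0\}$. A scheme is \emph{feasible} if $\bm M$ is injective on $\cZ_u$ for every receiver $u$. It is \emph{optimal} if it has the minimum feasible length $T^*$. By \eqref{eq:ker}, the local vectors of an optimal scheme are linearly independent, since otherwise a basis chosen from them would give a shorter direct scheme.

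\textbf{Noise gain}: The \emph{decoding matrix} of receiver $u$ consists of the columns of $\bm M$ outside $\cA_u$. The \emph{noise gain} is
\begin{equation}
\kappa=\max_{\text{receivers }u}\ \sup_{\bm0\ne\bm x\in\cZ_u}\frac{\|\bm x\|}{\|\bm M\bm x\|}.
\end{equation}
If the broadcasts are read with an error of norm $\eta$, least-squares decoding errs by at most $\kappa\eta$. No decoder has a better worst-case guarantee, because data $\pm\bm x\in\cZ_u$ with $\|\bm M\bm x\|=\eta$ can produce the same observation.

For direct schemes, $\kappa$ accounts fully for channel noise. For other schemes it ignores errors that a sender passes into later broadcasts. This makes our lower bound stronger, and it is a restriction on Theorem~\ref{thm:nohelper}.

\textbf{Example}: Suppose that one user stores all $W=V-1$ segments and each other user misses a different one. Then $T^*=1$, and some entry of $\bm m_1$ has magnitude at most $W^{-1/2}$. Thus $\kappa\ge\sqrt{V-1}$ for every optimal scheme, although there are no helpers.

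\section{An Ill-Conditioned Hypergraph}
This section constructs a storage topology in which each receiver faces a different long product of $2\times2$ matrices. The scheme chooses the matrix entries, but it cannot keep all the products and their inverses small.

\subsection{Hypergraph}
As in \cite{CSYD}, the users are the vertices of a hypergraph $\mathcal H$, and each segment adds unit weight to the edge formed by the users storing it. Let $\Delta_{\mathcal H}$ be the minimum weight of a cut with receivers on both sides. By \eqref{eq:ker}, each side must broadcast at least as many times as there are segments stored only on that side. Thus the bound $T^*\ge W-\Delta_{\mathcal H}$ also holds with helpers.

\begin{defi}
A \emph{chain} of length $n$ has the segments $p_{0,1},p_{0,2}$ and, for $j\in[n]$ and $i,l\in[2]$, the segments $p_{j,i}$, $q_{j,i}$, $y_{j,i,l}$ and $z_{j,i,l}$. It has one helper storing each of the sets
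\begin{gather}
\{p_{j-1,l},\ y_{j,i,l},\ z_{j,i,l}\},\label{eq:switch}\\
\{y_{j,i,1},\ y_{j,i,2},\ p_{j,i},\ q_{j,i}\}.\label{eq:merge}
\end{gather}
\end{defi}

A chain has $12n+2$ segments and $6n$ helpers. Each helper stores exactly one $z$- or $q$-segment, called its \emph{tag}, which no other helper stores. We write $\bm p_j=(p_{j,1},p_{j,2})^\tp$.

Let $\mathcal O$ be the set of the six invertible $2\times2$ matrices with entries in $\{0,1\}$. We call them \emph{masks}. Each has determinant $\pm1$.

\begin{defi}
A word $\omega=(\omega_1,\dots,\omega_n)\in\mathcal O^n$ defines two receivers. Both store every $q$-segment. Both store $z_{j,i,l}$ when $\omega_j(i,l)=1$, and $y_{j,i,l}$ when $\omega_j(i,l)=0$. In addition, the \emph{left receiver} stores $\bm p_0$ and the \emph{right receiver} stores $\bm p_n$.
\end{defi}

\subsection{Masked products}
For an invertible $2\times2$ matrix $\bm P$, define a unitary operator on $L^2(\RR^2)$ by
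$$(U_{\bm P}f)(\bm\xi)=|\det\bm P|^{-1/2}f(\bm P^{-1}\bm\xi).$$
Set $U_{\bm P}=0$ for singular $\bm P$. Then $U_{\bm P\bm Q}=U_{\bm P}U_{\bm Q}$ always holds. The next bound is uniform in $\bm G$, which is essential because the scheme chooses $\bm G$.

\begin{lem}\label{lem:gap}
For every $\bm G\in\RR^{2\times2}$,
$$\Big\|\frac16\sum_{o\in\mathcal O}U_{\bm G\circ o}\Big\|\le1-\frac1{2400}.$$
\end{lem}
\begin{proof}
If $\bm G$ has a zero entry, the diagonal or the antidiagonal mask gives a singular matrix, and the norm is at most $5/6$. Assume that all entries are nonzero.

Swapping the columns of $\bm G$, or multiplying it on either side by an invertible diagonal matrix, multiplies the sum by a unitary operator. After a swap, if needed, the antidiagonal product is at least as large in magnitude as the diagonal product. After scaling we may therefore assume
$$\bm G=\begin{bmatrix}1&b\\c&1\end{bmatrix},\qquad |b|=|c|\ge1.$$
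Three of the masked matrices are now
$$\bm I,\qquad\bm P=\begin{bmatrix}1&b\\0&1\end{bmatrix},\qquad
\bm Q=\begin{bmatrix}1&0\\c&1\end{bmatrix}.$$

Let $\|f\|=1$. One of the cones $|\xi_1|<|\xi_2|$ and $|\xi_2|<|\xi_1|$ carries at least half of the mass of $|f|^2$. Suppose that the first one, $\mathcal C$, does. The other case is symmetric, with $\bm Q$ in place of $\bm P$.

Since $\bm P$ adds $b$ to $\xi_1/\xi_2$, the sets $\mathcal C$, $\bm P^2\mathcal C$ and $\bm P^{-2}\mathcal C$ are disjoint. For some $s\in\{2,-2\}$, the set $\bm P^s\mathcal C$ thus carries mass at most $1/4$. Comparing norms on $\mathcal C$ gives
$$2\|U_{\bm P}f-f\|\ge\|U_{\bm P}^{-s}f-f\|\ge\frac1{\sqrt2}-\frac12>\frac15.$$
By the parallelogram law, $\|f+U_{\bm P}f\|\le2-1/400$. Each of the other four terms has norm one, which proves the claim.
\end{proof}

Put $K=e^{n/4800}$. Given $\bm G_1,\dots,\bm G_n\in\RR^{2\times2}$, let
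$$\bm P_\omega=(\bm G_n\circ\omega_n)\cdots(\bm G_1\circ\omega_1).$$
Call $\omega$ \emph{tame} if $\bm P_\omega$ is invertible and both $\|\bm P_\omega\|_F$ and $\|\bm P_\omega^{-1}\|_F$ are less than $K$. We show that one short list of words works against all choices of the matrices.

\begin{lem}\label{lem:list}
For all sufficiently large $n$, there is a list of $J=160000n$ words such that, for every choice of $\bm G_1,\dots,\bm G_n$, fewer than $J/2$ of its entries are tame.
\end{lem}
\begin{proof}
First fix the matrices. Let $f$ be the indicator of the unit disc, scaled to have norm one. Then $\langle U_{\bm P}f,f\rangle\ge0$ for all $\bm P$. If $\bm P$ has singular values $s_1,s_2>0$, the disc and its image both contain an ellipse with semi-axes $\min(s_i,1)$. Hence
\begin{equation}\label{eq:coef}
\langle U_{\bm P}f,f\rangle\ge\prod_i\min(s_i,1/s_i)^{1/2}.
\end{equation}
This is at least $1/K$ when $\bm P=\bm P_\omega$ and $\omega$ is tame. For a uniform word $\omega$, independence of the letters and Lemma~\ref{lem:gap} give
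$$\mathbb E\langle U_{\bm P_\omega}f,f\rangle\le e^{-n/2400}=K^{-2}.$$
So at most a fraction $1/K$ of all words are tame.

Next we count the possible sets of tame words. A word is tame exactly when
$$K^2-\|\bm P_\omega\|_F^2>0\ \text{ and }\ K^2(\det\bm P_\omega)^2-\|\bm P_\omega\|_F^2>0.$$
Over all words, these conditions involve $2\cdot6^n$ polynomials of degree at most $4n$ in $4n$ variables. We use the following bound \cite{PR}, \cite[Thm.~6.2.1]{Mat}: for $a\ge b\ge2$, any $a$ real polynomials of degree at most $d$ in $b$ variables realize at most $(50da/b)^b$ sign patterns in $\{-,0,+\}^a$. For large $n$, there are therefore at most $(100\cdot6^n)^{4n}\le e^{8n^2}$ possible sets of tame words.

Draw $J$ words independently and uniformly. For $K\ge16$, the probability that at least half of them lie in a given such set is at most
$$2^JK^{-J/2}\le K^{-J/4}=e^{-25n^2/3}.$$
Since $25/3>8$, a union bound completes the proof.
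\end{proof}

\subsection{A lower bound}
Fix a list from Lemma~\ref{lem:list}, and call its $2J$ left and right receivers \emph{regular}.

\begin{lem}\label{lem:weak}
Let each helper of a chain impose one homogeneous linear equation, possibly trivial, on its own segments. Then, for at least a quarter of the regular receivers $u$, the equations have a unit solution $\bm x$ with zero $q$-coordinates and
$$\|\bm x|_{\cA_u}\|\le\sqrt2/K.$$
\end{lem}
\begin{proof}
Suppose first that all coefficients are nonzero. Fix a word $\omega$ and a value of $\bm p_0$. Set to zero all the $q$-, $y$- and $z$-segments stored by the receivers of $\omega$.

The equations now determine the remaining coordinates in order of $j$. If $\omega_j(i,l)=1$, helper \eqref{eq:switch} makes $y_{j,i,l}$ a fixed multiple of $p_{j-1,l}$. Otherwise $y_{j,i,l}=0$, and this helper's equation determines $z_{j,i,l}$. Helper \eqref{eq:merge} then determines $p_{j,i}$. Consequently,
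\begin{equation}\label{eq:rec}
\bm p_j=(\bm G_j\circ\omega_j)\,\bm p_{j-1},
\end{equation}
where $\bm G_j$ depends on the equations but not on $\omega$.

For the resulting solution $\bm x$, the norm $\|\bm x|_{\cA_u}\|$ equals $\|\bm p_0\|$ at the left receiver and $\|\bm p_n\|=\|\bm P_\omega\bm p_0\|$ at the right receiver. Both are at most $\|\bm x\|$. If $\omega$ is not tame, $\bm P_\omega$ has a singular value that is at least $K/\sqrt2$ or at most $\sqrt2/K$. Take $\bm p_0$ to be the corresponding right singular vector and normalize $\bm x$. This gives the required solution for the left or the right receiver, respectively. By Lemma~\ref{lem:list}, we obtain at least $J/2$ receivers.

Arbitrary coefficients are limits of nonzero ones. Along a subsequence, the set of receivers obtained is constant and their unit solutions converge. The limits have the required properties.
\end{proof}

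\begin{thm}\label{thm:lower}
For all sufficiently large $n$ and every integer $g\ge0$, there is an instance with helpers, with $V$ and $W$ both $\Theta(n+gn^2)$, that has the following properties.
\begin{enumerate}
\item $T^*=W-\Delta_{\mathcal H}$. Over every field, this length is attained when each helper broadcasts the sum of its at most four segments.
\item Every feasible real scalar linear scheme with at most $T^*+g$ broadcasts has
$$\kappa\ge\frac{e^{n/4800}}{2\sqrt W}.$$
\end{enumerate}
\end{thm}
\begin{proof}
Let $N=2J+1$ and $D=(4N+1)g+1$. Take $D$ chains with disjoint segments and helpers. Each regular receiver stores its prescribed segments in every chain. One further receiver $u_0$ stores everything except the tags. Then $W=(12n+2)D$ and $V=6nD+N$, and every receiver misses exactly $6nD$ segments.

\emph{The optimal length.} Let each helper send its sum, scaled by $1/2$ in the real case. Receiver $u_0$ recovers each tag at once. If $u$ is regular and $\bm x\in\cZ_u$ makes all sums vanish, then $\bm p_j=\omega_j\bm p_{j-1}$ in every chain. Each $\omega_j$ is invertible over every field, and $\bm p_0$ or $\bm p_n$ is zero. So all $\bm p_j$ vanish, and then $\bm x=\bm0$. Thus $T^*=6nD$. The cut around one receiver has weight $W-T^*$, which proves the first claim.

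\emph{Who can broadcast.} Consider a feasible scheme of length $T\le T^*+g$, and let $R$ be the number of broadcasts made by receivers. The local vectors of a receiver $u$ vanish on $\cZ_u$, which has dimension $T^*$. Hence $u$ broadcasts at most $g$ times, and $R\le Ng$.

The tags of the silent helpers are unknown to $u_0$, and they occur in no helper's local vector. By \eqref{eq:ker}, at most $R$ of the $T^*$ helpers are silent. If $b$ helpers broadcast more than once, then
$$T^*+g\ge R+(T^*-R)+b,$$
so $b\le g$. Thus in at least $D-g=4Ng+1$ chains, each helper broadcasts at most once.

\emph{A nearly invisible vector.} Apply Lemma~\ref{lem:weak} to the equations $\bm c_t^\tp\bm x=0$ of the helpers in each of these chains. By averaging, some regular receiver $u$ has a solution as in that lemma in more than $Ng$ chains. Extended by zero, these solutions have disjoint supports and satisfy the equations of all helpers.

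Their span has dimension greater than $R$, so it contains a unit vector $\bm x$ that also satisfies the equations of the receivers. Then $\bm M\bm x=\bm0$, and disjointness gives $\|\bm x|_{\cA_u}\|\le\sqrt2/K$.

Put $\bm x'=\bm x-\bm x|_{\cA_u}\in\cZ_u$. We have $\|\bm x'\|\ge1/\sqrt2$. Since $\|\bm M\|\le\sqrt T\le\sqrt W$, we also have $\|\bm M\bm x'\|\le\sqrt{2W}/K$. The second claim follows.
\end{proof}

Taking $g=0$ gives $\kappa=2^{\Omega(V+W)}$ for every optimal scheme. For any fixed $a$, we may instead let $g\to\infty$ and take $n$ to be a sufficiently large multiple of $\ln g$. Then $W=\Theta(g\log^2g)$, and $\kappa\le W^a$ requires $\Omega(W/\log^2W)$ extra broadcasts. Sending everything uncoded takes only $W$ broadcasts, so this is tight up to the logarithmic factor.

\section{Distributed Broadcast by Volume Maximization}
We now construct optimal schemes for arbitrary hypergraphs. The construction is summarized in Algorithm~\ref{algo}. It proves existence, and we make no claim about the complexity of its maximization step.

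\begin{algorithm}[t]
\caption{Broadcast by volume maximization}\label{algo}
\begin{algorithmic}
\State \textbf{Input:} A storage topology and any optimal scheme.
\If{there are helpers, or a direct scheme is required}
\State Give each sender one row for each of its slots
\State Maximize \eqref{eq:F} and broadcast the resulting rows
\Else
\State Maximize \eqref{eq:F} with one block of $T^*$ unrestricted rows
\State Move the kernel slightly to a realizable subspace $\mathcal K$
\State Choose a basis of $\mathcal K^\perp$ consisting of local vectors
\State Broadcast its Gram--Schmidt orthonormalization
\EndIf
\end{algorithmic}
\end{algorithm}

\subsection{Maximum-volume coding matrices}
In this subsection, $\cZ_1,\dots,\cZ_N$ may be any subspaces of $\RR^W$. Let the columns of $\bm Z_u$ be an orthonormal basis of $\cZ_u$. Fix sets $\cA_1,\dots,\cA_S$ and positive integers $r_1,\dots,r_S$. Consider the compact set $\mathcal M$ of matrices made of $S$ blocks, where block $\bm M_v$ has $r_v$ orthonormal rows supported on $\cA_v$. Define
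\begin{equation}\label{eq:F}
F(\bm M)=\prod_{u=1}^N\det\big(\bm Z_u^\tp\bm M^\tp\bm M\bm Z_u\big).
\end{equation}
This is positive exactly when $\bm M$ is injective on every $\cZ_u$. It depends only on the row spaces of the blocks.

\begin{lem}\label{lem:vol}
Let $\bm M$ maximize $F$ on $\mathcal M$, and suppose that the maximum $F^*$ is positive. For every $u$ and every nonzero $\bm x\in\cZ_u$, there is a block $v$ with
$$0<\|\bm x|_{\cA_v}\|\le\tfrac\pi2SN\,\|\bm M_v\bm x\|.$$
\end{lem}
\begin{proof}
Suppose not. For each $v$ with $\bm x|_{\cA_v}\ne\bm0$, define $\theta_v\in[0,\pi/2]$ by $\sin\theta_v=\|\bm M_v\bm x\|/\|\bm x|_{\cA_v}\|$. Then
$$\theta_v\le\tfrac\pi2\sin\theta_v<1/(SN).$$
Set $\theta_v=0$ for the other blocks. Whenever $\theta_v>0$, write
$$\bm x|_{\cA_v}/\|\bm x|_{\cA_v}\|=\bm a_v\sin\theta_v+\bm b_v\cos\theta_v.$$
Here $\bm a_v$ and $\bm b_v$ are unit vectors supported on $\cA_v$, with $\bm a_v$ in the row space of $\bm M_v$ and $\bm b_v$ orthogonal to it. We may take $\bm a_v^\tp$ as the first row of $\bm M_v$. The other rows of that block are then orthogonal to $\bm x$.

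Replace each such $\bm a_v$ by $\bm a_v\cos\phi_v-\bm b_v\sin\phi_v$. The matrix stays in $\mathcal M$ for all angles, so $0\le F\le F^*$ throughout. By the Cauchy--Binet formula, $F$ is a trigonometric polynomial of degree at most $2N$ in each $\phi_v$.

Bernstein's inequality states that a trigonometric polynomial of degree $d$ bounded by $B$ in magnitude has derivative bounded by $dB$. Applied to $F-F^*/2$, it gives $|\partial F/\partial\phi_v|\le NF^*$. At the angles $\phi_v=\theta_v$ we therefore have
$$F\ge F^*\Big(1-N\sum_v\theta_v\Big)>0.$$
But at those angles every row is orthogonal to $\bm x$, so $F=0$. This is a contradiction.
\end{proof}

\subsection{Coded broadcast without helpers}
Call a subspace $\mathcal K\subseteq\RR^W$ \emph{realizable} if $\mathcal K^\perp$ is spanned by vectors each supported on the storage set of a single user. The next lemma is in the spirit of the MDS construction in \cite{LG}. It is the only step that uses the absence of helpers.

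\begin{lem}\label{lem:dense}
If every user is a receiver, the realizable subspaces of dimension $k=W-T^*$ are dense among all subspaces of that dimension.
\end{lem}
\begin{proof}
The cases $k=0$ and $k=W$ are trivial. Otherwise, let the columns of $\bm B_0\in\RR^{W\times k}$ span the kernel of an optimal scheme. Since user $v$ decodes, restriction to $\cA_v$ is injective on this kernel. Hence $\cA_v$ contains a set $\mathcal I_v$ of $k$ indices whose rows in $\bm B_0$ are independent.

For a variable matrix $\bm B\in\RR^{W\times k}$, let subscripts select rows. Consider the linear forms
\begin{equation}\label{eq:forms}
\bm x\mapsto x_s-\bm B_s\bm B_{\mathcal I_v}^{-1}\bm x_{\mathcal I_v},
\quad v\in[V],\ s\in\cA_v\setminus\mathcal I_v.
\end{equation}
For each $v$, they form a basis of the forms that involve only $\cA_v$ and vanish on the column space of $\bm B$.

At $\bm B=\bm B_0$, their joint span contains the $T^*$ independent local vectors of the optimal scheme. Some $T^*\times T^*$ minor of their coefficient matrix is therefore a nonzero rational function of $\bm B$. It is defined and nonzero on a dense set of matrices. For each of these, the forms \eqref{eq:forms} span the whole orthogonal complement of the column space.
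\end{proof}

\begin{thm}\label{thm:nohelper}
Every instance without helpers has an optimal scalar linear scheme, not necessarily direct, in which all singular values of every decoding matrix lie in $[1/(2V),1]$. In particular, $\kappa\le2V$.
\end{thm}
\begin{proof}
Assume $T^*\ge1$. Apply Lemma~\ref{lem:vol} with a single block of $T^*$ rows supported on $[W]$. The row space of an optimal scheme shows that $F^*>0$.

If $\bm M$ has orthonormal rows, then $\|\bm M\bm x\|$ is the distance from $\bm x$ to $\ker\bm M$. The kernel of the maximizer is thus at distance at least $2/(\pi V)$ from every unit vector of every $\cZ_u$. By Lemma~\ref{lem:dense}, some realizable subspace $\mathcal K$ of the same dimension is at distance at least $1/(2V)$ from all these vectors.

Choose a basis $\bm c_1,\dots,\bm c_{T^*}$ of $\mathcal K^\perp$ with each $\bm c_t$ supported on some $\cA_{v_t}$. Let $\bm m_1,\dots,\bm m_{T^*}$ be its Gram--Schmidt orthonormalization. Each $\bm m_t$ is a combination of $\bm c_t$ and the earlier coding vectors, so user $v_t$ can send it. The resulting matrix has orthonormal rows and kernel $\mathcal K$, which gives both bounds on the singular values.
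\end{proof}

\subsection{Direct coded broadcast}
With helpers, the kernel can no longer be chosen freely. We instead apply Lemma~\ref{lem:vol} to the actual senders.

\begin{thm}\label{thm:direct}
Suppose that an instance, with or without helpers, has an optimal scheme in which $S$ users broadcast. Then it has an optimal direct scheme with
$$\kappa\le(1+2SN)^S\le(3V^2)^V.$$
\end{thm}
\begin{proof}
Orthonormalizing the local vectors of each sender gives a matrix in $\mathcal M$ with $F>0$. Let $\bm M$ be a maximizer. Fix a receiver $u$ and $\bm x\in\cZ_u$ with $\|\bm M\bm x\|=1$.

Start with $\bm x_0=\bm x$. While $\bm x_i\ne\bm0$, choose a sender $v$ by applying Lemma~\ref{lem:vol} to $\bm x_i$, and put $\bm x_{i+1}=\bm x_i-\bm x_i|_{\cA_v}$. All these vectors lie in $\cZ_u$. No sender is chosen twice, so zero is reached within $S$ steps.

Let $d_i=\|\bm x-\bm x_i\|$. Since $\|\bm M_v\|=1$, we have $\|\bm M_v\bm x_i\|\le1+d_i$. Therefore
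$$1+d_{i+1}\le1+d_i+\|\bm x_i|_{\cA_v}\|\le(1+2SN)(1+d_i).$$
The sequence $d_i$ starts at zero and ends at $\|\bm x\|$, so $\|\bm x\|\le(1+2SN)^S$.
\end{proof}

\section{Conclusions}
We studied the least noise gain of an optimal real scalar linear broadcast scheme, in the worst case over storage hypergraphs with at most $V$ users. Without helpers it lies between $\sqrt{V-1}$ and $2V$. With helpers it lies between $2^{\Omega(V)}$ and $2^{O(V\log V)}$. The lower bound concerns real arithmetic, and does not apply to finite-field coding of quantized data.

Two questions remain open. We do not know whether a polynomial gain is always attainable by optimal \emph{direct} schemes when there are no helpers. We also do not know whether the exponential lower bound persists for unbounded block length; Appendix~\ref{app:block} covers each fixed block length.

\appendices
\section{Multicast Networks}
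Consider an acyclic network carrying $E$ symbols. The first $h$ are \emph{ports} of the source. Each later symbol is a \emph{relay} with two distinct earlier symbols as inputs. Each of $N$ receivers observes $h$ symbols that are linked to the ports by $h$ vertex-disjoint paths. Linear coding then attains the capacity $h$ \cite{LYC,KM}.

A real scalar code of rate $h-g$ makes the ports linear functions of a message $\bm\xi\in\RR^{h-g}$, and each relay a linear combination of its inputs. Every symbol, as a linear form in $\bm\xi$, must have norm at most one. If receiver $u$ observes $\bm A_u\bm\xi$, the noise gain is $\kappa=\max_u\sup_{\bm\xi\ne\bm0}\|\bm\xi\|/\|\bm A_u\bm\xi\|$. As before, it measures errors at the receivers only.

\begin{thm}\label{thm:multicast}
For $0\le g<h$, every such network has a code of rate $h-g$ with
$$\kappa\le68N^3\sqrt E\cdot11^{E/(g+1)}.$$
Conversely, for all sufficiently large $n$ and every $g\ge0$, there is such a network with $E=(4g+1)(10n+2)$ and $N=O(n)$ in which every code of rate $h-g$ has $\kappa\ge e^{n/4800}/\sqrt{2E}$.
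\end{thm}
\begin{proof}
\emph{Lower bound.} Take $4g+1$ chains without their $q$-segments, together with the regular receivers. The ports are the coordinates of $\bm p_0$ and the $z$-segments. The sets \eqref{eq:switch} and \eqref{eq:merge} give the inputs of the relays $y_{j,i,l}$ and $p_{j,i}$. As in Theorem~\ref{thm:lower}, the sum equations let every receiver decode at rate $h$. The required paths therefore exist by Menger's theorem.

Fix a code of rate $h-g$ with finite gain. Its relay equations have an $h$-dimensional solution space in $\RR^E$, in which the encoded messages form a subspace of codimension $g$. By Lemma~\ref{lem:weak} and averaging, some receiver $u$ has a $(g+1)$-dimensional space of solutions $\bm x$ on which its observation has norm at most $\sqrt2\|\bm x\|/K$. This space contains the encoding $\bm x$ of a nonzero message $\bm\xi$. Since $\|\bm x\|\le\sqrt E\|\bm\xi\|$, the bound follows.

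\emph{Upper bound.} First give the ports the standard basis vectors of $\RR^h$. Draw all relay coefficients independently and uniformly from $[-1,1]$. By induction, each symbol has expected squared norm at most one. With probability at least $1/2$, the squared norms sum to at most $2E$.

By Lindstr\"om's lemma \cite{Lin}, $\det\bm A_u$ is the signed sum, over vertex-disjoint path systems, of the products of their coefficients. Distinct systems give distinct monomials. So it is a nonzero multiaffine polynomial with integer coefficients and degree at most $E$.

Any nonzero multiaffine integer polynomial $f$ satisfies $\mathbb E|f|^{-1/2}\le2^{\deg f}$. This is clear for constants. Otherwise write $f=\alpha f_1+f_0$, where $\alpha$ is a variable and $f_1\ne0$. Then $\mathbb E_\alpha|f|^{-1/2}\le2|f_1|^{-1/2}$, and induction applies.

By Markov's inequality and a union bound, we can fix coefficients for which the norm bound holds and
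$$|\det\bm A_u|\ge(4N)^{-2}4^{-E}\quad\text{for all }u.$$
Since $s\le e^{s^2/2}$, the product of any subset of the singular values of $\bm A_u$ is at most $e^E$. As $4e<11$, at most $g$ singular values lie below
$$\theta=(4N)^{-2}\,11^{-E/(g+1)}.$$
Let $\cZ_u$ be the span of their right singular vectors.

A generic $g\times h$ matrix is injective on all these spaces. Lemma~\ref{lem:vol} with one block thus gives a matrix $\bm\Gamma$ with $g$ orthonormal rows and $\|\bm z\|\le2N\|\bm\Gamma\bm z\|$ on every $\cZ_u$. For $g=0$, take $\bm\Gamma$ empty.

Write $\bm\xi\in\ker\bm\Gamma$ as $\bm z+\bm z'$ with $\bm z\in\cZ_u$ and $\bm z'\perp\cZ_u$. Then $\|\bm z\|\le2N\|\bm z'\|$ and $\|\bm z'\|\le\|\bm A_u\bm\xi\|/\theta$. Hence $\|\bm\xi\|\le3N\|\bm A_u\bm\xi\|/\theta$. Embed the message isometrically in $\ker\bm\Gamma$, and divide by $\sqrt{2E}$ to meet the power constraint. The gain is at most $3N\sqrt{2E}/\theta$, as required.
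\end{proof}

\section{Block and Nonlinear Schemes}\label{app:block}
\textbf{Fixed block length}: Suppose that each segment is split into $\ell$ parts, and each broadcast consists of $\ell$ linear combinations of norm at most one sent by one user. Complex scalar schemes are a special case of $\ell=2$. For each fixed $\ell$, Theorem~\ref{thm:lower} holds with constants depending on $\ell$ and with
$$\kappa\ge\frac{K}{2\ell\sqrt W},\qquad K=e^{n/(4800\ell)}.$$
The proof needs three changes.

First, in Lemma~\ref{lem:gap} the entries of $\bm G$ become $\ell\times\ell$ blocks and the operators act on $L^2(\RR^{2\ell})$. A singular block gives the bound $5/6$. Otherwise we reduce to identity diagonal blocks and off-diagonal blocks $\bm B,\bm C$ with $|\det\bm B\bm C|\ge1$. Choose a nonzero complex row vector $\phi$ with $\phi\bm B\bm C=\beta^2\phi$ and $|\beta|\ge1$, and put $\psi=\phi\bm B/\beta$. The two shears add $\beta$ to $\phi\bm\xi_1/\psi\bm\xi_2$ and to its reciprocal, respectively. The same proof then applies to the cones $|\phi\bm\xi_1|<|\psi\bm\xi_2|$ and $|\psi\bm\xi_2|<|\phi\bm\xi_1|$.

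Second, with the unit ball in place of the disc, \eqref{eq:coef} is at least $K^{-\ell}$ for tame words. Their fraction is again at most $e^{-n/4800}$. The condition on the inverse becomes $\|\operatorname{adj}\bm P_\omega\|_F^2<K^2(\det\bm P_\omega)^2$. There are $4\ell^2n$ variables and the degrees are at most $4\ell n$, so there are at most $e^{8\ell^2n^2}$ sign patterns. Thus Lemma~\ref{lem:list} holds with $J=160000\ell^2n$.

Third, each helper in Lemma~\ref{lem:weak} imposes $\ell$ equations. Invertible coefficient blocks replace nonzero coefficients, and the conclusion holds with $\sqrt{2\ell}/K$. The receivers impose at most $\ell Ng$ equations, so we take $D=(4\ell N+1)g+1$ chains. Finally, $\|\bm M\|\le\sqrt{\ell W}$ gives the stated bound.

\textbf{Differentiable schemes}: Let the data range over an open subset of $\RR^W$, with a fixed order of senders. Suppose that each broadcast is a differentiable function of the sender's segments and the earlier broadcasts, and is $1$-Lipschitz as a function of the data. Suppose also that each receiver recovers the data exactly by a map that is $\Lambda$-Lipschitz in the broadcasts.

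By the chain rule, the Jacobian at any point is a linear scheme that meets the power constraint. Difference quotients along $\cZ_u$ show that it is feasible and has $\kappa\le\Lambda$. The lower bound of Theorem~\ref{thm:lower} therefore applies to $\Lambda$.

\end{document}
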